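\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\begin{center}
{\Large \bf A Randomized Method of Pairwise Variations}

\vspace{8pt}

{\Large \bf with Complexity $\tilde O(\varepsilon^{-3/4})$ for Smooth Convex}

\vspace{8pt}

{\Large \bf Minimization over Submodular Base Polytopes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the minimization of a convex function with $L$-Lipschitz gradient over a polytope
that is accessed through linear minimization. Let it be the base polytope of a submodular
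function on $m$ elements with marginal values in $[0,1]$ and total value $r$, for instance
of a matroid of rank $r$. We give a randomized method of pairwise variations that attains
any expected accuracy $\varepsilon\le Lr^{2}/m$ with
$O((m/r)^{1/4}(Lr/\varepsilon)^{3/4})$ linear minimizations, up to a factor
polylogarithmic in $Lr/\varepsilon$. The conditional gradient bound is $O(Lr/\varepsilon)$.
No strong convexity or complementarity is assumed, and the dimension enters only through
$m/r$. For methods that return a convex combination of the vertices they have found,
the threshold $Lr^{2}/m$ has the right order and the exponent $3/4$ cannot be lowered
below $1/2$. The estimate extends to $0/1$ polytopes with short edges, but not to all
$0/1$ polytopes.

{\bf Key words:} Conditional gradient method; pairwise variations; base polytope;
random perturbations; complexity estimates.
\end{abstract}

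\section{Introduction}\label{s1}

Let $D\subset\R^{m}$ be a polytope and let $f$ be a convex function whose gradient is
Lipschitz continuous with constant $L$ in the Euclidean norm. We are interested in the problem
\begin{equation}\label{eq:1.1}
\min_{x\in D}\to f(x),
\end{equation}
whose optimal value is denoted by $f^{*}$. The set $D$ is accessed by
{\em linear minimization}: given $c$, we can find a vertex that minimizes $\la c,x\ra$ on $D$.

The conditional gradient method \cite{FW56,LP66} attains accuracy $\varepsilon$ after
$O(LB^{2}/\varepsilon)$ linear minimizations, where $B$ bounds the diameter of $D$. On the
simplex this order cannot be improved until the number of steps is comparable with $m$
\cite{Jag13,Lan13}. Faster rates on polytopes are known under strong convexity or related
growth conditions; see e.g. \cite{GM86,LJ15,WPP24,Gar26}. In general their constants grow
with the dimension of $D$ or of its optimal face. The bounds for cutting plane methods
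\cite{LSW15} are also at least proportional to $m$. Such results say little when $m$ is
huge, the optimal face is large, and only $t\ll m$ steps are affordable.

With large problems in view, Konnov \cite{Kon17} proposed the method of pairwise
variations with tolerances. It works in stages and moves weight from one vertex to another
whenever the gain exceeds a threshold. Its complexity estimate is again of order
$1/\varepsilon$. However, that method leaves the choice of the pair open, and the
second order term of its step is governed by the distance between the two vertices, which
may be far below $B$. This suggests the question studied here: can the pairs be kept
close enough to beat the order $1/\varepsilon$, uniformly in the dimension?

We show that they can on the base polytopes of submodular functions, where linear
minimization is the greedy algorithm. Let the marginal values of the function lie in $[0,1]$
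and let its total value be $r$, so that we can take $B^{2}=2r$. For
$\varepsilon\le Lr^{2}/m$ our method attains expected accuracy $\varepsilon$ with
\begin{equation}\label{eq:1.2}
O\left(\Big(\frac{m}{r}\Big)^{1/4}\Big(\frac{Lr}{\varepsilon}\Big)^{3/4}
\ln^{3}\frac{2Lr}{\varepsilon}\right)
\end{equation}
linear minimizations (Theorem \ref{thm:4.1}). Suppose that $m/r$ is bounded, as it is for
the spanning trees of a sparse graph. Then the error after $t$ steps is
$\tilde O(Lr/t^{4/3})$ in place of $O(Lr/t)$, however large $m$ is; the tilde hides only
powers of $\ln t$. In this case a second version has the same bound and uses only
$\tilde O(\sqrt{Lr/\varepsilon})$ gradients. The results also hold on $0/1$ polytopes whose
vertices have $r$ ones and whose edges exchange at most $p$ of them, with an extra factor
$\tilde O(p^{3/2})$.

For methods that return a convex combination of the vertices they have found, we show that
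the order $Lr/t$ cannot be improved before about $m/r$ steps. Up to logarithms, this is
where (\ref{eq:1.2}) starts to improve on it. We also show that the restriction on the edges
cannot be dropped. We do not determine the best exponent in (\ref{eq:1.2}); it lies
between $1/2$ and $3/4$.

The method keeps $N$ vertices of equal weight. Each of them has its own random
perturbation of the costs, which is drawn once and then frozen. Section \ref{s2} proves the
main tool, an error bound saying that such vertices are on average close to their best
replacements, simultaneously for all the cost vectors that may occur. Section \ref{s3}
describes the method and estimates its error. Section \ref{s4} contains the upper and lower
complexity bounds and an application to submodular minimization. Section \ref{s5} treats
implementation and compares the method with earlier ones.

\section{Preliminary properties}\label{s2}

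We write $E=\{1,\dots,m\}$, $x(A)=\sum_{j\in A}x_{j}$ and $a_{+}=\max\{a,0\}$; the norm
$\|\cdot\|$ is Euclidean. The following assumptions are used throughout.

\medskip\noindent
{\bf (A1)} {\em The function $f:\R^{m}\to\R$ is convex, and its gradient $f'$ is Lipschitz
continuous with constant $L>0$.}

\medskip\noindent
{\bf (A2)} {\em The polytope $D$ is of one of two kinds.

(a) $D=\{x\ |\ x(A)\le F(A)\ \forall A\subseteq E,\ x(E)=F(E)\}$, where $F$ is submodular,
$F(\emptyset)=0$, $F(E)=r>0$, and $0\le F(A\cup\{j\})-F(A)\le1$ for all $A$ and $j$.
In this case we set $p=1$.

(b) The vertices of $D$ are $0/1$ vectors with exactly $r\ge1$ ones, and adjacent vertices
differ in at most $2p$ coordinates, where $p\ge1$.}

\medskip
Every submodular base polytope takes the form (a) after a translation and a scaling.
In both cases $D\subseteq\{x\in[0,1]^{m}\ |\ x(E)=r\}$, hence
\begin{equation}\label{eq:2.1}
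\|x-x'\|^{2}\le\|x-x'\|_{1}\le 2r\quad\forall x,x'\in D.
\end{equation}
We set $B=\sqrt{2r}$ and $\mu=m/r\ge1$.

In case (a), given $c\in\R^{m}$, let $A_{t}=\{j\ |\ c_{j}<t\}$. The greedy algorithm
\cite{Edm70} orders $E$ by increasing cost and assigns to each element its marginal value.
It yields a minimizer $z$ of $\la c,\cdot\ra$ on $D$ with $z(A_{t})=F(A_{t})$ for all $t$.
Since $x(E)=z(E)$, it follows that
\begin{equation}\label{eq:2.2}
\la c,x-z\ra=\int_{-\infty}^{\infty}\big(F(A_{t})-x(A_{t})\big)\,dt\quad\forall x\in D.
\end{equation}

By a {\em perturbation} we mean a random vector $\xi\in\R^{m}$ with independent
coordinates such that $\Pb(\xi_{j}\le t)=1-\exp(-e^{t})$. For $t\ge0$ we have
$\Pb(|\xi_{j}|>t)\le2e^{-t}$ and $|\la\xi,x\ra|\le rt+\sum_{j}(|\xi_{j}|-t)_{+}$ on $D$.
The choice $t=\ln\mu$ gives
\begin{equation}\label{eq:2.3}
\E\max_{x\in D}|\la\xi,x\ra|\le r(2+\ln\mu).
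\end{equation}

We first show that the nearly optimal points of a perturbed linear problem are close to its
solution. It is essential that the remainder has an exponential moment.

\begin{lemma}\label{lm:2.1}
Let $y\in\R^{m}$, $\theta\in(0,1/4]$ and $c=y+\xi$, where $\xi$ is a perturbation. Let $z$
be the almost surely unique minimizer of $\la c,\cdot\ra$ on $D$. There is a random variable
$S\ge0$, which is a function of $\xi$, such that $\E e^{S}\le e^{4\theta r}$ and almost surely
\begin{equation}\label{eq:2.4}
\|x-z\|_{1}\le2p^{2}S+\frac{2p}{\theta}\la c,x-z\ra\quad\forall x\in D.
\end{equation}
\end{lemma}
{\bf Proof.} {\em Case (a).} We may assume that the numbers $c_{j}$ are distinct. For
$t\le c_{j}$ set $M_{j}(t)=F(A_{t}\cup\{j\})-F(A_{t})$. This function is non-increasing,
takes values in $[0,1]$, and satisfies $M_{j}(c_{j})=z_{j}$. Define
$$
b_{j}=M_{j}(c_{j}-\theta)\ge z_{j},\qquad S=\sum_{j\in E}(b_{j}-z_{j}).
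$$
Fix $x\in D$ and let $J_{t}=\{j\ |\ c_{j}-\theta<t\le c_{j},\ x_{j}>b_{j}\}$. This set is
disjoint from $A_{t}$, and by submodularity
$$
x(A_{t})+x(J_{t})\le F(A_{t}\cup J_{t})\le F(A_{t})+\sum_{j\in J_{t}}b_{j}.
$$
Thus $\sum_{j\in J_{t}}(x_{j}-b_{j})\le F(A_{t})-x(A_{t})$. Integrating in $t$ and using
(\ref{eq:2.2}), we obtain $\theta\sum_{j}(x_{j}-b_{j})_{+}\le\la c,x-z\ra$. Since
$\|x-z\|_{1}=2\sum_{j}(x_{j}-z_{j})_{+}$, inequality (\ref{eq:2.4}) follows.

To bound the moment, regard $c_{j}$ as the arrival time of element $j$. Its hazard rate is
$\lambda_{j}(t)=e^{t-y_{j}}$, so that $c$ has the density
\begin{equation}\label{eq:2.5}
\prod_{j\in E}\lambda_{j}(c_{j})\exp\Big(-\int_{-\infty}^{c_{j}}\lambda_{j}(t)\,dt\Big).
\end{equation}
The bounded function $H_{j}(t)=M_{j}(t-\theta)-(1+4\theta)M_{j}(t)$, $t\le c_{j}$, depends
only on the arrivals before $t$. Therefore (\ref{eq:2.5}) remains a probability density
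when each $\lambda_{j}$ is replaced with $\tilde\lambda_{j}=e^{H_{j}}\lambda_{j}$; this is
the usual change of intensity \cite{Bre81}. Indeed, the new expression is the product, over
the successive arrivals $(t,j)$, of the conditional densities
$\tilde\lambda_{j}(t)\exp(-\int_{t'}^{t}\sum_{i}\tilde\lambda_{i})$. Here $t'$ is the
preceding arrival time, or $-\infty$, and the sum runs over the elements that have not
arrived by $t'$. Consequently,
\begin{equation}\label{eq:2.6}
\E\exp\Big(\sum_{j}H_{j}(c_{j})
-\sum_{j}\int_{-\infty}^{c_{j}}(e^{H_{j}(t)}-1)\lambda_{j}(t)\,dt\Big)=1 .
\end{equation}
Put $a_{j}(t)=M_{j}(t-\theta)-M_{j}(t)\in[0,1]$. Since $4\theta M_{j}\in[0,1]$, we have
$$
e^{H_{j}}-1\le(e^{a_{j}}-1)+(e^{-4\theta M_{j}}-1)\le2a_{j}-2.5\,\theta M_{j}.
$$
Besides, $\lambda_{j}(t+\theta)=e^{\theta}\lambda_{j}(t)$ and $M_{j}\ge0$, so a shift of
the variable gives
$$
\int_{-\infty}^{c_{j}}a_{j}\lambda_{j}\,dt
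\le(e^{\theta}-1)\int_{-\infty}^{c_{j}}M_{j}\lambda_{j}\,dt .
$$
As $e^{\theta}-1\le1.14\,\theta$, all the integrals in (\ref{eq:2.6}) are non-positive.
Finally, $\sum_{j}H_{j}(c_{j})=S-4\theta r$, whence $\E e^{S}\le e^{4\theta r}$.

\smallskip
{\em Case (b).} For a vertex $v$ adjacent to $z$ let
$O(v)=\{j\ |\ z_{j}=1,\ v_{j}=0\}$; then $1\le|O(v)|\le p$. Call $v$ {\em tight} if
$\la c,v-z\ra\le\theta$. Let $S$ be the largest number of tight neighbors whose sets $O(v)$
are pairwise disjoint. The union of these sets has at most $pS$ elements and meets $O(v)$
for every tight $v$.

Any $x\in D$ has the form $x=z+\sum_{v}\beta_{v}(v-z)$, where $\beta_{v}\ge0$ and $v$ runs
over the neighbors of $z$. If $z_{j}=1$, then $\sum_{v:\,j\in O(v)}\beta_{v}=1-x_{j}\le1$.
Hence the coefficients of the tight neighbors sum to at most $pS$. The other coefficients
sum to at most $\la c,x-z\ra/\theta$. Since $\|v-z\|_{1}\le2p$, we obtain (\ref{eq:2.4}).

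Now let $z$ be a fixed vertex and $J$ a subset of its support. Let $\Omega(z,J)$ be the
event that $z$ is optimal and that each $j\in J$ has a tight neighbor $v$ with
$O(v)\cap J=\{j\}$. Fix the coordinates of $c$ outside $J$, and suppose that the event can
still occur. If $O(v)\cap J=\{j\}$, then $\la c,v-z\ra+c_{j}$ depends only on the fixed
coordinates. Let $t_{j}$ be the least of these numbers. The event implies
$c_{j}\in[t_{j}-\theta,t_{j}]$ for all $j\in J$. Lowering costs on the support of $z$
preserves its optimality. Hence $z$ is optimal whenever $c_{j}<t_{j}-\theta$ for all $j\in J$.
The function $1-e^{-s}$ is concave and vanishes at zero, so
$$
\Pb(t_{j}-\theta\le c_{j}\le t_{j})\le(e^{\theta}-1)\,\Pb(c_{j}<t_{j}-\theta).
$$
Multiplying over $J$ and averaging over the fixed coordinates, we get
$$
\Pb(\Omega(z,J))\le(e^{\theta}-1)^{|J|}\,\Pb(z\mbox{ is optimal}).
$$
Pick one element from each of the $S$ disjoint sets. For the optimal $z$, the event
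$\Omega(z,J)$ occurs for every subset $J$ of these elements, and the sum of $(e-1)^{|J|}$
over such subsets is $e^{S}$. Therefore,
$$
\E e^{S}\le\sum_{z}\sum_{J}(e-1)^{|J|}\,\Pb(\Omega(z,J))
\le\big(1+(e-1)(e^{\theta}-1)\big)^{r}\le e^{2\theta r},
$$
and the proof is complete. \QED

Let $\sigma>0$, and let $\xi^{1},\dots,\xi^{N}$ be independent perturbations. For a
collection $u=(z^{1},\dots,z^{N})\in D^{N}$ and a vector $y$ we define
$$
x(u)=\frac1N\sum_{i=1}^{N}z^{i},\qquad
\pi(u)=\frac{\sigma}{N}\sum_{i=1}^{N}\la\xi^{i},z^{i}\ra,
$$
$$
\Gamma(u,y)=\frac1N\sum_{i=1}^{N}\max_{x\in D}\la y+\sigma\xi^{i},z^{i}-x\ra .
$$
Thus $\Gamma(u,y)$ is the error of $u$ in the minimization of $\la y,x(\cdot)\ra+\pi(\cdot)$
over $D^{N}$. In the method, $y$ will depend on the perturbations. For this reason we need
an error bound that holds for all $y$ at once.

\begin{proposition}\label{pro:2.1}
Let $y^{0}$ be a fixed vector and let $0<h\le\min\{L,\sigma/(16p)\}$. There is a random
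variable $\delta\ge0$, which is a function of $\xi^{1},\dots,\xi^{N}$, such that
\begin{equation}\label{eq:2.7}
\E\delta\le\bar\delta:=8p^{2}h\left(\frac{16prh}{\sigma}+\frac mN\ln\frac{20L}{h}\right)
\end{equation}
and the following holds almost surely. For every $y$ with $\|y-y^{0}\|\le3L\sqrt m$, every
$u\in D^{N}$, and any minimizers $v^{i}$ of $\la y+\sigma\xi^{i},\cdot\ra$ on $D$,
\begin{equation}\label{eq:2.8}
\frac hN\sum_{i=1}^{N}\|z^{i}-v^{i}\|^{2}\le\Gamma(u,y)+\delta .
\end{equation}
\end{proposition}
{\bf Proof.} Let $Y$ consist of the points $y^{0}+hn$, $n\in\mathbb{Z}^{m}$, that lie in the
given ball. They satisfy $\|n\|_{1}\le mb$ with $b=3L/h$, hence
$$
|Y|\le\sum_{n\in\mathbb{Z}^{m}}e^{m-\|n\|_{1}/b}\le\big(e(1+2b)\big)^{m}\le(20L/h)^{m}.
$$
Set $\theta=4ph/\sigma\le1/4$. For $y'\in Y$, let $S_{i}(y')$ be the variable of Lemma
\ref{lm:2.1} for the costs $y'/\sigma+\xi^{i}$, and put
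$\Xi=\max_{y'\in Y}\sum_{i}S_{i}(y')$. By independence, $\E e^{\Xi}\le|Y|e^{4\theta rN}$.
By Jensen's inequality, $\delta=8p^{2}h\,\Xi/N$ then satisfies (\ref{eq:2.7}).

Take any $y$ in the ball. Rounding the coordinates of $(y-y^{0})/h$ toward zero gives
$y'\in Y$ with $\|y-y'\|_{\infty}\le h$. Let $\bar z$ minimize
$\la y'+\sigma\xi^{i},\cdot\ra$ on $D$. For $x\in D$, inequality (\ref{eq:2.4}) and the
optimality of $v^{i}$ give
\begin{align*}
2h\|x-\bar z\|_{1}&\le4p^{2}hS_{i}(y')+\la y'+\sigma\xi^{i},x-\bar z\ra\\
&\le4p^{2}hS_{i}(y')+\la y+\sigma\xi^{i},x-v^{i}\ra+h\|x-\bar z\|_{1}.
\end{align*}
We apply this to $x=z^{i}$ and to $x=v^{i}$ and add the results:
$$
h\|z^{i}-v^{i}\|_{1}\le8p^{2}hS_{i}(y')+\la y+\sigma\xi^{i},z^{i}-v^{i}\ra .
$$
Averaging over $i$ and using (\ref{eq:2.1}) yields (\ref{eq:2.8}). \QED

\section{Method and its convergence}\label{s3}

The method carries a point $w^{l}\in D$ and an averaged gradient $y^{l}$ from stage to
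stage. At stage $l$ it uses a model $f_{l}$ of the goal function. We treat two versions
together:
\begin{align*}
\mbox{(I)}\quad&f_{l}(w)=f(w);\\
\mbox{(II)}\quad&f_{l}(w)=f(w^{l-1})+\la f'(w^{l-1}),w-w^{l-1}\ra+\tfrac L2\|w-w^{l-1}\|^{2}.
\end{align*}
We set $\chi=0$ in version (I) and $\chi=1$ in version (II). Given a number
$\alpha\in(0,1]$, define for $u\in D^{N}$
$$
w_{l}(u)=(1-\alpha)w^{l-1}+\alpha x(u),\qquad
y_{l}(u)=(1-\alpha)y^{l-1}+\alpha f_{l}'(w_{l}(u)).
$$
All the random draws below are independent.

\medskip\noindent
{\bf Method (PVF): pairwise variations with frozen perturbations.}\\
{\em Initialization:} Choose $x^{0}\in D$, $\alpha\in(0,1]$, $\sigma>0$, and positive
integers $N$, $T$, $K$. Set $h:=L\alpha^{2}/N$ and $y^{0}:=f'(x^{0})$. Draw perturbations
$\xi^{1},\dots,\xi^{N}$. For each $i$ find a vertex $z^{i}$ minimizing
$\la y^{0}+\sigma\xi^{i},\cdot\ra$ on $D$. Set $u:=(z^{1},\dots,z^{N})$, $u^{0}:=u$,
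$w^{0}:=x(u)$, $l:=1$.\\
{\em Step 0:} Draw $k_{l}$ uniformly from $\{T,\dots,T+N-1\}$ and set $k:=0$.\\
{\em Step 1:} Draw $i$ uniformly from $\{1,\dots,N\}$, set $c:=y_{l}(u)+\sigma\xi^{i}$, and
find a vertex $v$ minimizing $\la c,\cdot\ra$ on $D$. If
\begin{equation}\label{eq:3.1}
\la c,z^{i}-v\ra\ge\tfrac h2\|z^{i}-v\|^{2},
\end{equation}
replace $z^{i}$ with $v$ in $u$. Set $k:=k+1$. If $k<k_{l}$, repeat Step 1.\\
{\em Step 2:} Set $u^{l}:=u$, $w^{l}:=w_{l}(u)$ and
$y^{l}:=(1-\alpha)y^{l-1}+\alpha f'(w^{l})$. If $l=K$, return $w^{K}$. Otherwise set
$l:=l+1$ and go to Step 0.

\medskip
An accepted step changes $x(u)$ by $(v-z^{i})/N$. It is thus a pairwise variation with the
fixed step-size $1/N$, and its threshold (\ref{eq:3.1}) depends on the length of the pair.
The method also defines the affine functions
\begin{align*}
\psi_{0}(x)&=f(x^{0})+\la f'(x^{0}),x-x^{0}\ra,\\
\psi_{l}(x)&=(1-\alpha)\psi_{l-1}(x)+\alpha\big[f(w^{l})+\la f'(w^{l}),x-w^{l}\ra\big].
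\end{align*}
The gradient of $\psi_{l}$ is $y^{l}$, and $\psi_{l}\le f$ on $\R^{m}$. We shall estimate
$$
R=f(w^{K})-\min_{x\in D}\psi_{K}(x)\ge f(w^{K})-f^{*}.
$$
Set $d^{l}=w^{l}-w^{l-1}$, $s^{0}=0$, and $s^{l}=f_{l}'(w^{l})-f'(w^{l})$ for $l\ge1$. Then
$y_{l}(u^{l})=y^{l}+\alpha s^{l}$, and $s^{l}=0$ in version (I).

\begin{lemma}\label{lm:3.1}
For all $l\ge1$ and $u\in D^{N}$:

(i) $\|s^{l}\|\le\chi\alpha LB$;

(ii) $\|y_{l}(u)-y^{0}\|\le3L\sqrt m$ and
$\|y_{l}(u)-y^{l-1}-\alpha s^{l-1}\|\le3\alpha LB$;

(iii) $\la f'(w^{l})+s^{l}-s^{l-1},d^{l}\ra\ge f(w^{l})-f(w^{l-1})
+(\|s^{l}\|^{2}-\|s^{l-1}\|^{2})/(2L)$.
\end{lemma}
{\bf Proof.} In version (I), assertion (i) is trivial and (iii) follows from convexity. In
version (II), put $g=f'(w^{l})-f'(w^{l-1})=Ld^{l}-s^{l}$. Under (A1) we have the standard
inequalities \cite[Theorem 2.1.5]{Nes04}
$$
\|g\|^{2}\le L\la g,d^{l}\ra,\qquad
\la f'(w^{l}),d^{l}\ra\ge f(w^{l})-f(w^{l-1})+\|g\|^{2}/(2L).
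$$
The first gives $\|s^{l}\|\le L\|d^{l}\|\le\alpha LB$. The second gives (iii), because
$$
\frac{\|g\|^{2}}{2L}+\la s^{l}-s^{l-1},d^{l}\ra
=\frac{\|Ld^{l}-s^{l-1}\|^{2}+\|s^{l}\|^{2}-\|s^{l-1}\|^{2}}{2L}.
$$
The convex hull of $f'(D)$ has diameter at most $LB$ and contains all the vectors $y^{l}$.
The distance from $f_{l}'(w_{l}(u))$ to this hull is at most $LB$. Hence
$\|y_{l}(u)-y^{0}\|\le2LB\le3L\sqrt m$ and $\|y_{l}(u)-y^{l-1}\|\le2\alpha LB$. Together
with (i), this proves (ii). \QED

Next we bound the gap $\Gamma_{l}=\Gamma(u^{l},y^{l}+\alpha s^{l})$ at the end of a stage.
Note that $\Gamma_{0}=0$.

\begin{proposition}\label{pro:3.1}
Suppose that
\begin{equation}\label{eq:3.2}
h\le\sigma/(16p)\quad\mbox{and}\quad q:=2e^{-T/(2N)}<1.
\end{equation}
Then $\E\Gamma_{l}\le\gamma:=(3\bar\delta+6q\alpha Lr)/(1-q)$ for all $l$, where
$\bar\delta$ is defined in (\ref{eq:2.7}).
\end{proposition}
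{\bf Proof.} Fix $l\ge1$ and consider the convex function
$$
G(u)=(1-\alpha)\la y^{l-1},x(u)\ra+f_{l}(w_{l}(u))+\pi(u)
$$
with minimal value $G^{*}$ on $D^{N}$. Its gradient with respect to $z^{i}$ is
$(y_{l}(u)+\sigma\xi^{i})/N$. Therefore $G(u)-G^{*}\le\Gamma(u,y_{l}(u))$. Since $f_{l}'$ is
$L$-Lipschitz, replacing $z^{i}$ with $v$ changes $G$ by at most
$$
-\frac1N\Big(\la c,z^{i}-v\ra-\frac h2\|z^{i}-v\|^{2}\Big).
$$
If (\ref{eq:3.1}) fails, this quantity is positive, so it bounds the change of $G$ in that
case too. We have $h\le L$, and Lemma \ref{lm:3.1} (ii) allows us to apply (\ref{eq:2.8})
with $y=y_{l}(u)$. Thus, given the perturbations and the past, the expected change of $G$ in
Step 1 is at most $-(\Gamma(u,y_{l}(u))-\delta)/(2N)$.

Imagine that Step 1 is repeated indefinitely. Let $H_{k}$ and $g_{k}$ be the full
expectations of $G(u)-G^{*}$ and of $\Gamma(u,y_{l}(u))$ after $k$ repetitions. Then
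$$
0\le H_{k}\le g_{k},\qquad H_{k+1}\le H_{k}-(g_{k}-\bar\delta)/(2N).
$$
It follows that $H_{T}\le\bar\delta+e^{-T/(2N)}g_{0}$. Summing the last displayed
inequality over $k=T,\dots,T+N-1$ and using the independence of $k_{l}$, we obtain
$$
\E\Gamma_{l}=\frac1N\sum_{k=T}^{T+N-1}g_{k}\le\bar\delta+2H_{T}\le3\bar\delta+qg_{0}.
$$
The function $\Gamma(u,\cdot)$ is $B$-Lipschitz, so Lemma \ref{lm:3.1} (ii) gives
$g_{0}\le\E\Gamma_{l-1}+6\alpha Lr$. The assertion follows by induction on $l$. \QED

It remains to see how these gaps accumulate over the stages.

\begin{theorem}\label{thm:3.1}
Let (A1), (A2) and (\ref{eq:3.2}) hold. Then
\begin{equation}\label{eq:3.3}
\E R\le e^{-\alpha K}Lr+\frac{\gamma}{\alpha}+2\sigma r(2+\ln\mu)+3\chi\alpha^{2}Lr .
\end{equation}
\end{theorem}
{\bf Proof.} Set $\pi_{0}=\pi(u^{0})$, $\pi_{l}=(1-\alpha)\pi_{l-1}+\alpha\pi(u^{l})$, and
\begin{align*}
V_{l}&=\min_{u\in D^{N}}\big\{\psi_{l}(x(u))+\alpha\la s^{l},x(u)-w^{l}\ra+\pi(u)\big\},\\
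W_{l}&=f(w^{l})+\pi_{l}-V_{l}+\|s^{l}\|^{2}/(2L).
\end{align*}
At $u=u^{l}$ the expression in braces equals $V_{l}+\Gamma_{l}$. In particular,
$W_{0}=f(w^{0})-\psi_{0}(w^{0})\le Lr$. Let $l\ge1$ and $x=x(u^{l})$. Since
$\alpha(x-w^{l})=(1-\alpha)d^{l}$, we have
$$
V_{l}+\Gamma_{l}=(1-\alpha)\big[\psi_{l-1}(x)+\pi(u^{l})+\la f'(w^{l})+s^{l},d^{l}\ra\big]
+\alpha\big[f(w^{l})+\pi(u^{l})\big].
$$
Since $\alpha(x-w^{l-1})=d^{l}$, the definition of $V_{l-1}$ gives
$$
\psi_{l-1}(x)+\pi(u^{l})\ge V_{l-1}-\la s^{l-1},d^{l}\ra .
$$
We substitute this and apply Lemma \ref{lm:3.1} (iii):
$$
V_{l}+\Gamma_{l}\ge f(w^{l})+\alpha\pi(u^{l})
+(1-\alpha)\Big[V_{l-1}-f(w^{l-1})+\frac{\|s^{l}\|^{2}-\|s^{l-1}\|^{2}}{2L}\Big].
$$
After rearranging and using Lemma \ref{lm:3.1} (i), we get
$$
W_{l}\le(1-\alpha)W_{l-1}+\Gamma_{l}+\alpha\frac{\|s^{l}\|^{2}}{2L}
\le(1-\alpha)W_{l-1}+\Gamma_{l}+\chi\alpha^{3}Lr .
$$
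By Proposition \ref{pro:3.1},
$\E W_{K}\le e^{-\alpha K}Lr+\gamma/\alpha+\chi\alpha^{2}Lr$.

In the definition of $V_{K}$, take $N$ copies of a minimizer of $\psi_{K}$ on $D$. This gives
$V_{K}\le\min_{D}\psi_{K}+2\chi\alpha^{2}Lr+\max|\pi|$, the maximum being over $D^{N}$.
Also $\pi_{K}\ge-\max|\pi|$. Hence $R\le W_{K}+2\chi\alpha^{2}Lr+2\max|\pi|$, and
(\ref{eq:2.3}) yields (\ref{eq:3.3}). \QED

\section{Complexity estimates}\label{s4}

Let an accuracy $\varepsilon\in(0,Lr^{2}/m]$ be given. Set
$$
P=Lr/\varepsilon\ge\mu,\qquad\Lambda=2+\ln(pP).
$$
We take $\alpha=\sqrt{\mu/P}$ in version (I), $\alpha=1/(4\sqrt P)$ in version (II), and in
both versions
\begin{equation}\label{eq:4.1}
\sigma=\frac{\varepsilon}{8r\Lambda},\quad
N=\Big\lceil128\Lambda\sqrt{p^{3}\alpha\mu P}\,\Big\rceil,\quad
T=\lceil4N\Lambda\rceil,\quad K=\lceil\Lambda/\alpha\rceil .
\end{equation}

\begin{theorem}\label{thm:4.1}
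Let (A1) and (A2) hold and let $0<\varepsilon\le Lr^{2}/m$. With the above parameters,
(PVF) returns a point $w^{K}\in D$ such that
$$
\E f(w^{K})-f^{*}\le\E R\le\varepsilon .
$$

(i) Version (I) uses
$O\big(p^{3/2}(m/r)^{1/4}(Lr/\varepsilon)^{3/4}\Lambda^{3}\big)$ linear minimizations and
gradient evaluations.

(ii) Version (II) uses
$O\big(p^{3/2}(m/r)^{1/2}(Lr/\varepsilon)^{3/4}\Lambda^{3}\big)$ linear minimizations and
$O\big((Lr/\varepsilon)^{1/2}\Lambda\big)$ gradient evaluations.

The constants in these bounds are absolute.
\end{theorem}
{\bf Proof.} In both versions $1/16\le\alpha^{2}P\le\mu$ and $\alpha\le1$. Hence
$\sqrt{\alpha\mu P}\ge\alpha^{2}P$ and $N\ge128p\Lambda\alpha^{2}P$. Since
$h=\alpha^{2}P\varepsilon/(rN)$, this means that $h\le\sigma/(16p)$. Also
$q\le2e^{-2\Lambda}\le0.037/P$. Thus (\ref{eq:3.2}) holds.

We now estimate $\bar\delta$. From $N\le129\Lambda\sqrt{p^{3}\alpha\mu P}$ we get
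$L/h=N/\alpha^{2}\le1032\Lambda(pP)^{7/4}$. As $\Lambda\ge2$, it follows that
$$
\ln(20L/h)\le10+\ln\Lambda+1.75(\Lambda-2)\le6\Lambda .
$$
Further, $16prh/\sigma=128p\alpha^{2}Pr\Lambda/N\le128pm\Lambda/N$. Therefore,
$$
\bar\delta\le8p^{2}\cdot\frac{\alpha^{2}P\varepsilon}{rN}\cdot\frac{134pm\Lambda}{N}
=\frac{1072\,p^{3}\alpha\mu P\Lambda}{N^{2}}\,\alpha\varepsilon
\le\frac{1072}{128^{2}\Lambda}\,\alpha\varepsilon\le\frac{\alpha\varepsilon}{30}.
$$
This gives $\gamma\le(0.1+0.222)\alpha\varepsilon/0.963\le0.34\,\alpha\varepsilon$. The four
terms in (\ref{eq:3.3}) are then at most $0.14\,\varepsilon$, $0.34\,\varepsilon$,
$0.25\,\varepsilon$ and $0.19\,\varepsilon$, so that $\E R\le\varepsilon$.

The number of linear minimizations is at most
$$
N+K(T+N)=O(N\Lambda^{2}/\alpha)=O\big(\Lambda^{3}\sqrt{p^{3}\mu P/\alpha}\,\big).
$$
Version (I) evaluates one gradient per step, and version (II) evaluates $K+2$ gradients in
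total. It remains to substitute the values of $\alpha$. \QED

The point $w^{K}$ is a convex combination of vertices obtained by linear minimization, as in
other conditional gradient methods. For all such methods, lower bounds follow from the
sparsity argument of \cite{Jag13,Lan13}, which we apply to two families of polytopes.

\begin{proposition}\label{pro:4.1}
In each case below there is $x^{*}\in D$ such that the stated bound holds for
$f(x)=\frac L2\|x-x^{*}\|^{2}$ and every convex combination $x$ of at most $t$ vertices.

(i) For all integers $1\le r\le m/2$ and $1\le t\le m/4$, there is a matroid of rank $r$ on
$E$ whose base polytope $D$ gives
$$
f(x)-f^{*}\ge\frac{L}{32}\min\Big\{\frac rt,\frac{m}{t^{2}}\Big\}.
$$

(ii) If $m\ge4$ is a power of two, there is a $0/1$ polytope $D$ whose vertices have
$r=m/2$ ones such that $f(x)-f^{*}\ge Lr/(8t)$ whenever $1\le t<m/2$.
\end{proposition}
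{\bf Proof.} A probability vector in $\R^{n}$ with at most $t\le n/2$ non-zero entries has
squared distance at least $1/t-1/n\ge1/(2t)$ from the uniform vector.

(i) Take $\nu=\min\{r,\lfloor m/(4t)\rfloor\}$ disjoint groups of $2t$ elements; they use at
most $m/2$ elements. Let a base consist of one element from each group and of $r-\nu$ fixed
further elements. If $x^{*}$ is the average of all the bases, then
$f(x)-f^{*}\ge L\nu/(4t)$. Moreover, $\nu\ge\min\{r,m/(8t)\}$.

(ii) Take the $m-1$ non-constant rows of the Sylvester--Hadamard matrix and replace each
entry $-1$ with $0$. After subtraction of $(1/2,\dots,1/2)$ these vectors are orthogonal and
have squared norm $m/4$. If $D$ is their convex hull and $x^{*}$ is their average, then
$f(x)-f^{*}\ge(L/2)(m/4)/(2t)$. \QED

By (i), the order $Lr/t$ cannot be improved for $t\le\min\{m/r,m/4\}$. The value $t=m/r$
corresponds to the accuracy $Lr^{2}/m$ at which Theorem \ref{thm:4.1} begins to apply. For
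bounded $m/r$, part (i) also shows that a bound independent of the dimension cannot have an
exponent below $1/2$ in $Lr/\varepsilon$. By (ii), no exponent below $1$ is possible if the
edges are unrestricted.

The gap $R$ controls $y^{K}$ as well as $w^{K}$. The usual rounding by level sets
\cite{Bac13,CJK14} therefore gives a result for a discrete problem.

\begin{corollary}\label{cor:4.1}
Let $\Phi$ be a submodular function on $E$ with $\Phi(\emptyset)=0$ and marginal values in
$[-1,1]$, and let $\eta\in(0,1]$. With $O(\eta^{-3/2}\ln^{3}(2/\eta))$ runs of the greedy
algorithm one can find a random set $A$ such that $\E\Phi(A)\le\min\Phi+\eta m$.
\end{corollary}
{\bf Proof.} The function $F(A)=(\Phi(A)+2|A|)/3$ satisfies (A2)(a) with $m/3\le r\le m$.
Let $a=(2/3,\dots,2/3)$, and apply Theorem \ref{thm:4.1} to $f(x)=\frac12\|x-a\|^{2}$ with
$\varepsilon=\eta^{2}m/72$. Put $v=w^{K}-a$, $y=y^{K}$ and $A_{t}=\{j\ |\ y_{j}<t\}$. Then
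$v(A)\le\Phi(A)/3$ for every set $A$. The inequality $\psi_{K}(a+y)\le f(a+y)$ gives
$\psi_{K}(x)\le\la y,x-a\ra-\frac12\|y\|^{2}$ for all $x$. By (\ref{eq:2.2}),
$$
R\ge\tfrac12\|v-y\|^{2}+\int_{-\infty}^{\infty}\big(\Phi(A_{t})/3-v(A_{t})\big)\,dt .
$$
Hence, for each $s>0$, some $t\in[-s,s]$ satisfies
$\Phi(A_{t})/3\le v(A_{t})+R/(2s)$. Comparing coordinate by coordinate, we also have
$$
v(A_{t})\le\sum_{j}\min\{v_{j},0\}+\|v-y\|_{1}+sm\le\tfrac13\min\Phi+\sqrt{2mR}+sm .
$$
The infimum over $s$ gives $\min_{t}\Phi(A_{t})\le\min\Phi+6\sqrt{2mR}$. The expectation of
the last term is at most $6\sqrt{2m\varepsilon}=\eta m$. One more greedy run finds the best
of the sets $A_{t}$. \QED

\section{Implementation issues}\label{s5}

Apart from the gradient and the linear minimization, Step 1 takes $O(m)$ arithmetic
operations, since $x(u)$ can be updated. The method stores $N$ vertices and $N$
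perturbations, and its parameters require $L$, $r$, $p$ and $\varepsilon$. If values of $f$
are available, one more linear minimization gives $R$. By Markov's inequality, at most two
independent runs are then needed on average to certify the accuracy $2\varepsilon$.

The condition on the number of ones in (A2)(b) can be avoided. Let $D$ be any $0/1$ polytope
whose adjacent vertices differ in at most $p$ coordinates. Its image under the map
$x\mapsto(x,\mathbf{1}-x)$ satisfies (A2)(b) in $\R^{2m}$ with $r=m$, and linear
minimization over the image reduces to one linear minimization over $D$. For
$\varepsilon\le Lm/2$ we obtain the bound $O(p^{3/2}(Lm/\varepsilon)^{3/4}\Lambda^{3})$.

Several parts of (PVF) are taken from earlier work. The stages of pairwise steps with a
threshold and a fixed step-size come from \cite{Kon17}. Step 1 can also be viewed as a
block-coordinate conditional gradient step \cite{LJSP13} of full length. Averaging both the
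points and the gradients is due to Lan \cite{Lan13}. In our implicit form it acts as an
accelerated proximal point method \cite{Gul92} for the dual problem, and the term
$\gamma/\alpha$ is the accumulation of errors known for such methods \cite{DGN14}. The
idea that a short pair reduces the second order term was used by Garber \cite{Gar16} for
strongly convex functions on the spectrahedron; see also \cite{GW21}. That random costs
make near ties rare is the principle of the isolation lemmas \cite{MVV87,BV06}.

The closest method is that of Dubois-Taine, Bach, Berthet and Taylor \cite{DBBT22}. It
smooths the dual problem by random perturbations of the costs and applies acceleration.
It needs $O(\varepsilon^{-1/2})$ rounds, but draws a new batch of perturbations in each
round, and its total number of linear minimizations remains of order $\varepsilon^{-1}$.
Conditional gradient sliding \cite{LZ16} likewise uses $O(\varepsilon^{-1/2})$ gradients and
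$O(\varepsilon^{-1})$ linear minimizations. For bounded $m/r$ and $p$, version (II) keeps
the first of these counts up to a logarithm and lowers the exponent of the second.

The gain comes from freezing the perturbations and from Proposition \ref{pro:2.1}. To see
this, let $m/r$ and $p$ be bounded and ignore logarithms. There are $1/\alpha$ stages, with
$\alpha^{2}\approx\varepsilon/(Lr)$, and each must end with a gap of order
$\alpha\varepsilon$. If the length of a pair is bounded by $B$, the attainable gap is
$hB^{2}\approx\varepsilon/N$. This forces $N\approx1/\alpha$ and leads back to
$Lr/\varepsilon$ steps. Proposition \ref{pro:2.1} gives instead
$\bar\delta\approx\varepsilon/N^{2}$, so that $N\approx\alpha^{-1/2}$ suffices.

On base polytopes, bounds of order $1/\varepsilon$ for the minimum norm problem are known for
Wolfe's algorithm \cite{CJK14} and for greedy tree packing \cite{HQC23}. For the spanning
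tree polytope of a connected graph of bounded average degree, they give
$\tilde O(\eta^{-2})$ tree computations for a root mean square error $\eta$ per edge.
Theorem \ref{thm:4.1} gives $\tilde O(\eta^{-3/2})$ for the same error in expectation. In the
setting of Corollary \ref{cor:4.1}, the subgradient method \cite{Bac13} and the sampling
method of \cite{ALS20} guarantee $\tilde O(m\eta^{-2})$ evaluations of $\Phi$, against our
$\tilde O(m\eta^{-3/2})$. The latter method does not require bounded marginal values, and
its bound is better when $\max|\Phi|$ is small enough. Cutting plane methods \cite{LSW15}
need only $\tilde O(m)$ linear minimizations, so the improvement in Theorem \ref{thm:4.1}
concerns the range where the number of steps is below the dimension.

\section{Conclusions}

On submodular base polytopes and on $0/1$ polytopes with short edges, the order
$1/\varepsilon$ is not the limit for smooth convex minimization by linear minimization, even
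when the number of steps is far below the dimension. For $\varepsilon\le Lr^{2}/m$, pairwise
variations with frozen perturbations attain the exponent $3/4$ in expectation, up to
logarithms, and the dimension enters only through $m/r$. Whether the exponent $1/2$ is
attainable remains open. So does the case of flow and matching polytopes, whose edges may
be long. The constants in (\ref{eq:4.1}) were chosen to keep the proofs short, and the method
has not been tested numerically.

\begin{thebibliography}{99}

\bibitem{ALS20} B. Axelrod, Y.P. Liu, A. Sidford, Near-optimal approximate discrete and
continuous submodular function minimization, Proc. SODA, 2020.

\bibitem{Bac13} F. Bach, Learning with submodular functions: a convex optimization
perspective, Found. Trends Mach. Learn. 6 (2013), 145--373.

\bibitem{BV06} R. Beier, B. V\"ocking, Typical properties of winners and losers in discrete
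optimization, SIAM J. Comput. 35 (2006), 855--881.

\bibitem{Bre81} P. Br\'emaud, Point Processes and Queues: Martingale Dynamics, Springer, 1981.

\bibitem{CJK14} D. Chakrabarty, P. Jain, P. Kothari, Provable submodular minimization using
Wolfe's algorithm, Proc. NIPS, 2014.

\bibitem{DGN14} O. Devolder, F. Glineur, Yu. Nesterov, First-order methods of smooth convex
optimization with inexact oracle, Math. Program. 146 (2014), 37--75.

\bibitem{DBBT22} B. Dubois-Taine, F. Bach, Q. Berthet, A. Taylor, Fast stochastic composite
minimization and an accelerated Frank--Wolfe algorithm under parallelization,
Proc. NeurIPS, 2022.

\bibitem{Edm70} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in:
Combinatorial Structures and Their Applications, Gordon and Breach, 1970, 69--87.

\bibitem{FW56} M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res.
Logist. Quart. 3 (1956), 95--110.

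\bibitem{Gar16} D. Garber, Faster projection-free convex optimization over the
spectrahedron, arXiv:1605.06203, 2016.

\bibitem{Gar26} D. Garber, Revisiting decomposition-invariant conditional gradient methods
for polytopes, arXiv:2608.01243, 2026.

\bibitem{GW21} D. Garber, N. Wolf, Frank--Wolfe with a nearest extreme point oracle,
Proc. COLT, 2021.

\bibitem{GM86} J. Gu\'elat, P. Marcotte, Some comments on Wolfe's `away step',
Math. Program. 35 (1986), 110--119.

\bibitem{Gul92} O. G\"uler, New proximal point algorithms for convex minimization,
SIAM J. Optim. 2 (1992), 649--664.

\bibitem{HQC23} E. Harb, K. Quanrud, C. Chekuri, Convergence to lexicographically optimal
base in a (contra)polymatroid and applications to densest subgraph and tree packing,
Proc. ESA, 2023.

\bibitem{Jag13} M. Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex
optimization, Proc. ICML, 2013.

\bibitem{Kon17} I.V. Konnov, The method of pairwise variations with tolerances for linearly
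constrained optimization problems, arXiv preprint, January 2017.

\bibitem{LJ15} S. Lacoste-Julien, M. Jaggi, On the global linear convergence of
Frank--Wolfe optimization variants, Proc. NIPS, 2015.

\bibitem{LJSP13} S. Lacoste-Julien, M. Jaggi, M. Schmidt, P. Pletscher, Block-coordinate
Frank--Wolfe optimization for structural SVMs, Proc. ICML, 2013.

\bibitem{Lan13} G. Lan, The complexity of large-scale convex programming under a linear
optimization oracle, arXiv:1309.5550, 2013.

\bibitem{LZ16} G. Lan, Y. Zhou, Conditional gradient sliding for convex optimization,
SIAM J. Optim. 26 (2016), 1379--1409.

\bibitem{LSW15} Y.T. Lee, A. Sidford, S.C. Wong, A faster cutting plane method and its
implications for combinatorial and convex optimization, arXiv:1508.04874, 2015.

\bibitem{LP66} E.S. Levitin, B.T. Polyak, Constrained minimization methods, USSR Comput.
Math. Math. Phys. 6 (1966), 1--50.

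\bibitem{MVV87} K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix
inversion, Combinatorica 7 (1987), 105--113.

\bibitem{Nes04} Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

\bibitem{WPP24} E. Wirth, J. Pe\~na, S. Pokutta, Fast convergence of Frank--Wolfe
algorithms on polytopes, arXiv:2406.18789, 2024.

\end{thebibliography}

\end{document}
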